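# NOTE ON THE THEOREM OF DUDLEY AND GÄNSSLER: A PROOF BY THE PIGEONHOLE PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Dudley [7] showed that, under a covering condition with exponent $k>2$, the empirical measure of $n$ independent identically distributed (i.i.d.) observations lies at mean bounded Lipschitz distance $O(n^{-1/k})$ from their law. Gänssler ([8], Theorem 3.1) obtained the same rate, under the same condition, for the transitions of a stationary Markov process satisfying Doeblin's Hypothesis $(D_0)$. This note gives a short proof of Gänssler's theorem with unchanged hypotheses.

The proof in [8] takes its central inequality from [7]. Dudley's method constructs nested partitions, controlling the number and the diameters of the cells on every level, and then bounds the distance by the discrepancies on all levels. Later versions are due to Boissard and Le Gouic ([3], Lemmas 2.1–2.3), to Kloeckner for the cube ([10], Section 2), and to Weed and Bach ([12], Propositions 1 and 3–5). The last is the simplest treatment known to us that admits Dudley's exceptional sets. The recent paper [5] still follows this scheme.

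We replace both the construction and the multilevel inequality by one pigeonhole step. Among $m$ disjoint sets, each tagged with a point, there are two of small mass whose tags are close, and uniting these two costs little. The diameters of the united sets play no role. No coupling, expansion of test functions or entropy of a function class is needed. The variance estimate is required for indicators only, where it follows directly from the Markov property.

The use of a variance estimate to handle the dependence is Gänssler's. The radii $n^{-1/k}$ and $n^{-(k-2)/k^2}$, and the estimate (3.5), are Dudley's. Finding a close pair and recursing is a classical way of bounding the length of matchings and spanning trees (see [1], [11]), and the repeated uniting of two light sets recalls Huffman [9]. Chevallier [4] iterates a different pigeonhole argument for deterministic quantization. For i.i.d. samples, a dyadic counterpart of our final sum occurs in Boedihardjo ([2], Corollary 1.15). We have not found the present argument in the literature.

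**2. Definitions and preliminaries.** Consider a Markov process $X_0,X_1,\dots$ in a complete separable metric space $\mathscr X$, with time-homogeneous transition probabilities $p(\zeta,B)$ and $j$-step transition probabilities $p^{(j)}(\zeta,B)$. Hypothesis $(D_0)$ means that Doeblin's condition holds and that there is a single ergodic set, without cyclically moving subsets. We use it in its standard form ([6], V.5 and page 221): there are a stationary distribution $p^s$ and constants $\gamma>0$, $0<\rho<1$ such that

$$|p^{(j)}(\zeta,B)-p^s(B)|\le\gamma\rho^j \tag{2.1}$$

for all $\zeta\in\mathscr X$, all Borel sets $B$ and all $j\ge1$. These are the constants $\gamma,\rho$ of [8]. As there, $X_0$ has law $p^s$. Probability and expectation for this stationary process are written $P^s$ and $E$.

Let $d$ be the metric of $S:=\mathscr X\times\mathscr X$. The transitions $Y_i:=(X_i,X_{i+1})$ have a common law $\mu$, called $P_2^s$ in [8]. With $\delta_z$ the unit mass at $z$, put

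$$Q_n:=n^{-1}\sum_{i=0}^{n-1}\delta_{Y_i},\qquad \nu:=Q_n-\mu .$$

Then $EQ_n(A)=\mu(A)$ for every Borel set $A$. The indicator of $A$ is $\chi_A$.

For a real function $f$ and a finite signed measure $\lambda$ on $S$, let

$$\|f\|_{BL}:=\|f\|_\infty+\sup_{y\ne z}\frac{|f(y)-f(z)|}{d(y,z)},\qquad \|\lambda\|:=\sup_{\|f\|_{BL}\le1}\Big|\int f\,d\lambda\Big| .$$

The bounded Lipschitz distance is $\beta(Q_n,\mu):=\|\nu\|$. Clearly

$$\|\delta_z\|\le1,\qquad \|\delta_y-\delta_z\|\le d(y,z). \tag{2.2}$$

The norms whose expectations we take are measurable, being continuous functions either of $(Y_0,\dots,Y_{n-1})$ or of finitely many variables $\nu(A)$.

Finally, $N(\mu,t,\tau)$ is the least number of sets of diameter at most $2t$ needed to cover $S$ up to a set of $\mu$-measure at most $\tau$. (Requiring measure less than $\tau$, as in [8], can only increase $N$.) Passing to closures, we always take the covering sets to be closed.

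**3. Proof of Gänssler's theorem.** Put

$$\alpha=\alpha(\gamma,\rho):=3+2\sum_{j\ge1}\min(1,\gamma\rho^j)<\infty .$$

LEMMA 3.1. *If $(D_0)$ holds, then for every Borel set $A\subset S$ and every $n\ge1$,*

$$E|\nu(A)|\le(\alpha\mu(A)/n)^{1/2}. \tag{3.1}$$

PROOF. The covariances $c_h:=P^s\{Y_0\in A,\ Y_h\in A\}-\mu(A)^2$ are all at most $\mu(A)$. The function $g(\zeta):=p(\zeta,\{\eta:(\zeta,\eta)\in A\})$ takes values in $[0,1]$ and has $p^s$-integral $\mu(A)$. Applying (2.1) to the sets $\{g>t\}$ and integrating over $0<t<1$, we get for $h\ge2$

$$P^s\{Y_h\in A\mid Y_0\}=\int g(\zeta)\,p^{(h-1)}(X_1,d\zeta)\le\mu(A)+\gamma\rho^{h-1}.$$

Hence $c_h\le\gamma\rho^{h-1}\mu(A)$ for $h\ge2$, and

$$E[\nu(A)^2]=n^{-2}\sum_{i,j=0}^{n-1}c_{|i-j|}\le\alpha\mu(A)/n .$$

Schwarz's inequality gives (3.1). $\square$

THEOREM 3.1. *Let $(D_0)$ hold, and let $k>2$ and $K<\infty$ satisfy*

$$N(\mu,t,t^{k/(k-2)})\le Kt^{-k}\qquad(0<t\le1). \tag{3.2}$$

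*Then, for the stationary process and every $n\ge1$,*

$$E\beta(Q_n,\mu)\le Mn^{-1/k},\qquad M:=12+\frac{18k}{k-2}(\alpha K)^{1/2}.$$

PROOF. Put $\varepsilon:=n^{-1/k}$ and $\ell:=Kn\varepsilon^2\le Kn$.

(a) *Reduction to finitely many points.* Apply (3.2) with

$$t_r:=2^{-r}(K/\ell)^{1/k}=2^{-r}\varepsilon^{(k-2)/k},\qquad r=0,1,\dots .$$

The $r$th cover misses a set of measure at most $2^{-r}\varepsilon$. So the closed set $G$ of points missed by none of the covers has $\mu(S\setminus G)\le2\varepsilon$. Choosing $r$ with $(K/s)^{1/k}\le t_r<2(K/s)^{1/k}$, we see that

$$\text{for each real }s\ge\ell,\ \ G\text{ is covered by at most }s\text{ closed sets of diameter}\le4(K/s)^{1/k}. \tag{3.3}$$

Consider finite families of disjoint Borel sets $A_i$, each tagged with an arbitrary point $z_i\in G$; sets and tags are nonrandom. For real $s\ge0$ define

$$D(s):=\sup E\Big\|\sum_i\nu(A_i)\delta_{z_i}\Big\|,$$

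the supremum being over all such families with at most $s$ members.

By (3.3), $G$ has a partition into at most $Kn$ nonempty Borel sets $A_i$ of diameter at most $4\varepsilon$. Pick $z_i\in A_i$. If $\|f\|_{BL}\le1$, then $|f-\sum_i f(z_i)\chi_{A_i}|\le4\varepsilon+\chi_{S\setminus G}$. Therefore

$$\|\nu\|\le8\varepsilon+(Q_n+\mu)(S\setminus G)+\Big\|\sum_i\nu(A_i)\delta_{z_i}\Big\|,$$

and taking expectations gives

$$E\|\nu\|\le12\varepsilon+D(Kn). \tag{3.4}$$

For families with few members a crude bound suffices. By (2.2), (3.1) and Schwarz's inequality, $D(s)\le(\alpha s/n)^{1/2}$. In particular,

$$D(2\ell)\le(2\alpha K)^{1/2}\varepsilon. \tag{3.5}$$

(b) *The pigeonhole step.* Take any tagged family with exactly $m>2\ell$ members. Since the sets are disjoint, more than $m/2$ of them have $\mu(A_i)\le2/m$. By (3.3) with $s=m/2$, two of these have their tags in the same covering set. Thus, for some $i\ne j$,

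$$\mu(A_i)\le2/m,\qquad d(z_i,z_j)\le4(2K/m)^{1/k}.$$

Replace $A_i$ and $A_j$ by the single set $A_i\cup A_j$, tagged with $z_j$. The new family has $m-1$ members, and the old sum differs from the new one by exactly $\nu(A_i)(\delta_{z_i}-\delta_{z_j})$. By (3.1) and (2.2), this difference has mean norm at most $(2\alpha/(mn))^{1/2}\cdot4(2K/m)^{1/k}$. Consequently

$$D(m)\le D(m-1)+8K^{1/k}(\alpha/n)^{1/2}\,m^{-1/2-1/k}. \tag{3.6}$$

Sum (3.6) over the integers $m$ with $2\ell<m\le Kn$, if there are any. Since $D$ is nondecreasing and $k>2$,

$$D(Kn)-D(2\ell)\le8K^{1/k}(\alpha/n)^{1/2}\int_0^{Kn}x^{-1/2-1/k}\,dx=\frac{16k}{k-2}(\alpha K)^{1/2}\varepsilon .$$

Together with (3.4) and (3.5), this proves the theorem. $\square$

The process entered the proof only through $EQ_n=\mu$ and (3.1). For i.i.d. observations in a separable metric space both hold with $\alpha=1$, so the same lines prove Dudley's original result ([7], Theorem 3.2). Also, for fixed $K,\gamma,\rho$ the constant $M$ stays bounded as $k\to\infty$, whereas the constant in [8] contains a term of order $3^{3k/2}$.

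Gänssler's tail estimate ([8], Corollary 3.2) follows with the new constant.

COROLLARY 3.1. *In the setting of Theorem 3.1, let $\mathscr U$ be a family of functions with $\|f\|_{BL}\le C$ for all $f\in\mathscr U$. Then for $a>0$ and $n\ge1$ the set*

$$\Big\{\sup_{f\in\mathscr U}\Big|\int f\,dQ_n-\int f\,d\mu\Big|>a\Big\}$$

*has outer $P^s$-measure at most $MCa^{-1}n^{-1/k}$.*

PROOF. The set is contained in $\{C\|\nu\|>a\}$, to which Markov's inequality applies. $\square$
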